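\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\bb}{\bm\beta}
\newcommand{\X}{\mathcal X}
\newcommand{\Res}{\mathcal R}

\begin{document}

\title{The Sharp Range of Uniform $L^p$ Stability for Distributed Control\\
of Convection Diffusion PDEs in Incompressible Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study unconstrained distributed control of an elliptic convection diffusion equation in 2D and 3D, with Dirichlet conditions and a bounded divergence free velocity. We prove that the optimality system is stable in $L^p$, uniformly in the diffusion $\varepsilon$, the control cost $\gamma$, and the velocity, if and only if $p_*'<p<p_*$. Here $p_*\approx 9.19$ is the root of an explicit equation and $p_*'$ is its conjugate exponent. In the worst case over all such velocities, the optimal state exceeds its target in the maximum norm by a factor $(\varepsilon\sqrt\gamma)^{-d/(2p_*)+o(1)}$ as $\varepsilon\sqrt\gamma\to0$. If $\sqrt\gamma$ times the Lipschitz constant of the velocity is at most $1/d$, uniform stability holds in the maximum norm. On nonobtuse meshes and with positive stabilization, the lowest order hybridizable discontinuous Galerkin (HDG) method is uniformly stable for all $p_*'<p<p_*$. No convergent method has a larger range.
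\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, and let $\varepsilon,\gamma>0$. This paper is about the problem
\begin{equation}\label{cost}
\min J(u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u\|_{L^2(\Omega)}^2,
\end{equation}
where the state $y$ solves
\begin{equation}\label{state}
-\varepsilon\Delta y+\bb\cdot\nabla y=f+u\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega .
\end{equation}
We always take $f,y_d\in L^2(\Omega)$, and by a \emph{flow} we mean a field $\bb\in[L^\infty(\Omega)]^d$ with $\nabla\cdot\bb=0$. The minimizer is characterized by \eqref{state} together with
\begin{equation}\label{adjoint}
-\varepsilon\Delta z-\bb\cdot\nabla z=y_d-y\quad\text{in }\Omega,\qquad z=0\quad\text{on }\partial\Omega,\qquad z=\gamma u .
\end{equation}

The numerical analysis of this system includes stabilized finite elements \cite{BV,HL} and discontinuous Galerkin methods \cite{LH,LS}. Hu, Shen, Singler, Zhang, and Zheng \cite{HSSZZ} applied the HDG method of \cite{CGL} and proved optimal $L^2$ error estimates for $\varepsilon=1$. Their analysis rests on an exact cancellation between the state and adjoint operators \cite[Lemma 5]{HSSZZ}. For the continuous problem, the same cancellation gives
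\begin{equation}\label{stab}
\|y\|_{p}+\sqrt\gamma\,\|u\|_{p}\le C\big(\|y_d\|_{p}+\sqrt\gamma\,\|f\|_{p}\big)
\end{equation}
for $p=2$, with an absolute constant. Here $\|\cdot\|_p$ is the norm of $L^p(\Omega)$.

Much less is known for $p\ne2$. For a single convection diffusion equation, the maximum principle bounds the resolvent in every $L^p$, whatever the flow. This is why an overshoot in a computed solution can be called spurious. The optimality system has no maximum principle, and its two equations transport in opposite directions. In one dimension, Roos and Reibiger \cite{RR} gave an $\varepsilon$-uniform analysis of the optimality system, and maximum norm estimates for coupled systems are available under hypotheses on the coupling \cite{Linss,OSS}. In two dimensions, Jeong, Lee, and Liu \cite{JLL} state that $0\le y\le y_d$ for nonnegative targets, with $f=0$ and a reaction term, and they design a monotone scheme around this property. Their argument presupposes that $y-y_d$ has one sign. We know of no earlier work that decides for which $p$ the constant in \eqref{stab} is independent of $\varepsilon$, $\gamma$, and $\bb$.

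We answer this question. For $p\ge2$ let
\[
M_p=\max_{0\le t\le1}\frac{t-t^{p-1}}{1+t^p}.
\]
This number is known as the numerical radius of the rotation by $\pi/2$ in the real space $\ell_p^2$ \cite{MMP}. It increases continuously from $0$ to $1$, while $2\sqrt{p-1}/p$ decreases from $1$ to $0$. Hence there is exactly one $p_*>2$ with
\begin{equation}\label{pstar}
M_{p_*}=\frac{2\sqrt{p_*-1}}{p_*}.
\end{equation}
Numerically, $p_*\approx9.19$ and $p_*'=p_*/(p_*-1)\approx1.12$. We prove that
\[
\text{\eqref{stab} holds uniformly in $\varepsilon$, $\gamma$, and $\bb$}\quad\Longleftrightarrow\quad p_*'<p<p_* .
\]
For $p>p_*$ we find the exact power of $\varepsilon\sqrt\gamma$ with which the worst constant grows. In particular, the exact optimal state for a fixed smooth target can be arbitrarily large. This requires velocity gradients that are large compared to $\gamma^{-1/2}$: if $\sqrt\gamma\operatorname{Lip}(\bb)\le1/d$, we obtain \eqref{stab} for $p=\infty$, uniformly in $\varepsilon$.

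The main observation is that the cancellation behind the case $p=2$ persists, as an inequality, when the bilinear function $yz$ is replaced by any function that is convex in the state and concave in the adjoint state. We construct such a function for $2<p<p_*$. For $p>p_*$ we show that none exists and turn this fact into a counterexample. The use of special functions of this kind goes back to Burkholder \cite{Burk}, and it was applied to semigroup generators by Carbonaro and Dragi\v cevi\'c \cite{CD}. The sign property we use is a form of the monotonicity of saddle functions \cite{Rock}. The counterexample is in the spirit of the homogeneous solutions of Meyers \cite{Meyers} and the laminates of \cite{AFS}, and it uses the enhancement of diffusion by shear flows \cite{FP}.

Section \ref{sec:HDG} describes the lowest order HDG method. Section \ref{sec:analysis} contains the results for the continuous and discrete problems and their proofs.

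\section{HDG scheme for the optimal control problem}\label{sec:HDG}

We write $(\cdot,\cdot)$ for the $L^2(\Omega)$ inner product, $|\cdot|_{m,p}$ for the $W^{m,p}(\Omega)$ seminorm, and $B_R$ for the ball of radius $R$ about the origin.

Whenever the HDG method is discussed, $\Omega$ is polyhedral and $\bb$ is continuous on $\overline\Omega$. Let $\mathcal T_h$ be a conforming simplicial mesh with element diameters $h_K\le h$. The elements $K$ and the faces $e$ are together called \emph{nodes}. Let $X_h$ be the space of real functions $v=(v_K,v_e)$ on the nodes that vanish on boundary faces. In norms and inner products, $v$ stands for the piecewise constant function with values $v_K$. Sums over $(K,e)$ run over all elements $K$ and all faces $e$ of $K$, and $\bm n_e$ is the outward normal of $K$ on $e$. Set
\[
G_Kv=|K|^{-1}\sum_{e\subset\partial K}|e|\,v_e\,\bm n_e .
\]

\subsection{The HDG Formulation}

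We use the method of \cite{HSSZZ} with polynomial degree $k=0$ and diffusion $\varepsilon$. The approximations of $-\varepsilon\nabla y$ and $-\varepsilon\nabla z$ on $K$ are then $-\varepsilon G_Ky_h$ and $-\varepsilon G_Kz_h$. The total numerical fluxes are
\begin{align*}
F_{K,e}(v)&=\int_e\big(-\varepsilon G_Kv\cdot\bm n_e+\tau_1(v_K-v_e)+\bb\cdot\bm n_e\,v_e\big),\\
F^*_{K,e}(v)&=\int_e\big(-\varepsilon G_Kv\cdot\bm n_e+\tau_2(v_K-v_e)-\bb\cdot\bm n_e\,v_e\big).
\end{align*}
The method determines $y_h,z_h\in X_h$ and $u_h=z_h/\gamma$ from
\begin{equation}\label{HDG}
\sum_{K,e}F_{K,e}(y_h)(\varphi_K-\varphi_e)=(f+u_h,\varphi),\qquad
\sum_{K,e}F^*_{K,e}(z_h)(\varphi_K-\varphi_e)=(y_d-y_h,\varphi)
\end{equation}
for all $\varphi\in X_h$. We impose four conditions.
\begin{description}
\item[(A1)] $\tau_1$ is constant on each face of each element.
\item[(A2)] $\tau_1=\tau_2+\bb\cdot\bm n$.
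\item[(A3)] $\tau_1$ and $\tau_2$ are positive.
\item[(A4)] The mesh is nonobtuse: $\bm n_e\cdot\bm n_{e'}\le0$ for distinct faces $e,e'$ of an element.
\end{description}
The first three are also assumed in \cite{HSSZZ}. The fourth is additional.

\subsection{Matrix equations}

For distinct faces $e,e'$ of $K$, put
\[
a_{Ke}=\int_e\tau_2,\qquad a_{eK}=\int_e\tau_1,\qquad
a_{ee'}=-\varepsilon\,\frac{|e||e'|}{|K|}\,\bm n_e\cdot\bm n_{e'},
\]
and put $a_{ij}=0$ for all other pairs of nodes. By \textbf{(A3)} and \textbf{(A4)}, all $a_{ij}$ are nonnegative. The integrals $\int_e\bb\cdot\bm n_e$ sum to zero over the faces of an element, and also over the two sides of an interior face. Thus \textbf{(A2)} gives $\sum_ja_{ij}=\sum_ja_{ji}$ at every element and every interior face. Equivalently,
\begin{equation}\label{balance}
\sum_{i,j}a_{ij}(g_i-g_j)=0\qquad\text{for all }g\in X_h .
\end{equation}
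Define
\begin{equation}\label{Bh}
\mathcal B_h(v,\varphi)=\sum_{i,j}a_{ij}(v_i-v_j)\varphi_i=\sum_{i,j}a_{ij}(\varphi_j-\varphi_i)v_j .
\end{equation}
The two sums agree by \eqref{balance} with $g_i=v_i\varphi_i$.

By \textbf{(A2)}, $F_{K,e}(v)=-\varepsilon|e|G_Kv\cdot\bm n_e+a_{eK}v_K-a_{Ke}v_e$, and $F^*_{K,e}$ is obtained by exchanging $a_{eK}$ and $a_{Ke}$. Collecting the coefficient of each $\varphi_i$ and using $\sum_{e\subset\partial K}|e|\bm n_e=0$, we find that \eqref{HDG} reads
\begin{equation}\label{HDG2}
\mathcal B_h(y_h,\varphi)=(f+u_h,\varphi),\qquad \mathcal B_h(\varphi,z_h)=(y_d-y_h,\varphi).
\end{equation}
For zero data, $\gamma\mathcal B_h(y_h,y_h)+\mathcal B_h(z_h,z_h)=0$. Since $\mathcal B_h(v,v)=\frac12\sum a_{ij}(v_i-v_j)^2$ is positive for $v\neq0$, the system \eqref{HDG2} is uniquely solvable.

\section{Stability and Error Analysis}\label{sec:analysis}

\subsection{Main results}

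\begin{theorem}[Sharp range]\label{thm:range}
Let $1\le p\le\infty$.
\begin{itemize}
\item[(a)] If $p_*'<p<p_*$, then \eqref{stab} holds for every flow, with $C$ depending only on $p$.
\item[(b)] Otherwise, for any given $\Omega$ and $\gamma$, there is no $C$ such that \eqref{stab} holds for all $\varepsilon\in(0,1]$, all flows $\bb\in [C_c^\infty(\Omega)]^d$, and all bounded data.
\end{itemize}
\end{theorem}

\begin{theorem}[Size of the overshoot]\label{thm:growth}
Let $\delta=\varepsilon\sqrt\gamma$.
\begin{itemize}
\item[(a)] If $2\le p<p_*$ and $p\le q\le\infty$, then for every flow
\[
\|y\|_q+\sqrt\gamma\,\|u\|_q\le C\,\delta^{-\frac d2(\frac1p-\frac1q)}\big(\|y_d\|_p+\sqrt\gamma\,\|f\|_p\big),
\]
with $C$ depending only on $p$.
\item[(b)] Let $p>p_*$ and $f=0$. There are a target $y_d\in C_c^\infty(\Omega)$ and constants $c,\delta_0>0$, depending only on $p$ and $\Omega$, with the following property. Whenever $\delta\le\delta_0$, there is a flow $\bb\in[C_c^\infty(\Omega)]^d$ for which
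\[
\min\{\|y\|_q,\ \sqrt\gamma\,\|u\|_q\}\ge c\,\delta^{-\frac d2(\frac1p-\frac1q)},\qquad 2\le q\le\infty .
\]
\end{itemize}
\end{theorem}

Let $p\to p_*$ in both parts. For fixed $\Omega$ and $q>p_*$, the supremum over all flows of the norm of $y_d\mapsto y$ on $L^q(\Omega)$, with $f=0$, is then
\[
\delta^{-\frac d2\left(\frac1{p_*}-\frac1q\right)+o(1)}\qquad\text{as }\delta\to0 .
\]
For $q=\infty$ the power of $1/\delta$ is about $0.109$ in 2D and $0.163$ in 3D. The target in (b) is a difference of two smooth nonnegative functions. Also, for each fixed $\varepsilon$, $\gamma$, and $\bb$, the solution depends continuously on an added reaction coefficient. So the bounds stated in \cite{JLL} do not hold in general, even up to a universal factor.

The flows in Theorem \ref{thm:growth}(b) depend on $\varepsilon$ and $\gamma$. The next result concerns a fixed flow.

\begin{theorem}[Role of the velocity gradient]\label{thm:lip}
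\mbox{}
\begin{itemize}
\item[(a)] If the flow $\bb$ is Lipschitz and $\sqrt\gamma\operatorname{Lip}(\bb)\le1/d$, then \eqref{stab} holds for all $1\le p\le\infty$ with an absolute constant.
\item[(b)] Let $f=0$. There is a single flow $\bb\in[C_c^\infty(\Omega)]^d$ such that, for every $q>p_*$, the norm of $y_d\mapsto y$ on $L^q(\Omega)$ is unbounded as $\varepsilon$ and $\gamma$ vary. There is also a single flow, belonging to $[W^{1,s}(\Omega)]^d$ for all $s<\infty$, for which these norms are unbounded as $\varepsilon\to0$ with $\gamma=1$.
\end{itemize}
\end{theorem}

\begin{theorem}[HDG method]\label{thm:hdg}
Assume \textbf{(A1)}--\textbf{(A4)}.
\begin{itemize}
\item[(a)] If $p_*'<p<p_*$, then $(y_h,u_h)$ satisfies \eqref{stab}, with $C$ depending only on $p$.
\item[(b)] If $2\le p<p_*$, $y,u\in W^{2,p}(\Omega)$, and $\tau_0\le\tau_1+\tau_2\le\tau_0^{-1}$ for some $\tau_0>0$, then
\[
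\|y-y_h\|_p+\sqrt\gamma\,\|u-u_h\|_p\le C\big(h+\gamma^{1/4}h^{1/2}\big)\big(\mathcal N(y)+\sqrt\gamma\,\mathcal N(u)\big).
\]
Here $\mathcal N(v)=|v|_{1,p}+\varepsilon|v|_{2,p}$, and $C$ depends only on $p$, $\tau_0$, and the shape regularity of the mesh.
\end{itemize}
\end{theorem}

Part (b) needs no reaction term and no condition on the streamlines, although $\mathcal N(y)$ and $\mathcal N(u)$ grow when layers are present. The range in part (a) is the largest possible for any method, of any degree, that converges in $L^2$ for fixed $\varepsilon$, $\gamma$, smooth $\bb$, and bounded data. Indeed, a uniform discrete estimate would pass to the limit $h\to0$ by lower semicontinuity of the $L^p$ norm, and Theorem \ref{thm:range}(b) would apply.

\subsection{Preliminary material}

Let $L=-\varepsilon\Delta+\bb\cdot\nabla$ with Dirichlet conditions, and set $w=\sqrt\gamma\,u$. Replacing $(\varepsilon,\bb,f)$ by $\sqrt\gamma\,(\varepsilon,\bb,f)$ turns \eqref{state}--\eqref{adjoint} into
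\begin{equation}\label{sys}
Ly-w=f,\qquad L^*w+y=y_d .
\end{equation}
The same scaling applies to \eqref{HDG2}, with $a_{ij}$ replaced by $\sqrt\gamma\,a_{ij}$. Therefore \emph{we take $\gamma=1$ until Step 6}, so that $\delta=\varepsilon$ and $w=u$.

Testing \eqref{sys} with $(-w,y)$ and with $(y,w)$ gives
\begin{equation}\label{L2}
\|y\|_2^2+\|w\|_2^2\le\|f\|_2^2+\|y_d\|_2^2,\qquad
\varepsilon\|\nabla y\|_2^2+\varepsilon\|\nabla w\|_2^2=(f,y)+(y_d,w).
\end{equation}
The first estimate uses only $(Ly,w)=(y,L^*w)$, so it also holds for the more general elliptic operators below.

The adjoint of the map $(f,y_d)\mapsto(y,w)$ is the same map with the two components exchanged. Hence \eqref{stab} holds for an exponent if and only if it holds for the conjugate exponent, with comparable constants. This is also true for \eqref{HDG2}.

\begin{lemma}\label{lem:nash}
The semigroup $e^{-tL}$ preserves positivity and is a contraction on each $L^p(\Omega)$. For $1\le p\le q\le\infty$ and $\theta=\frac d2(\frac1p-\frac1q)$,
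\[
\|e^{-tL}g\|_q\le C(\varepsilon t)^{-\theta}\|g\|_p .
\]
The resolvent $\Res=(I+L)^{-1}$ is a contraction on each $L^p(\Omega)$, and $\|\Res g\|_q\le C\varepsilon^{-\theta}\|g\|_p$ if $p\ge2$. The constants are absolute, and the same statements hold for $L^*$.
\end{lemma}

\begin{proof}
The first assertion follows from the maximum principle for $L$ and $L^*$, duality, and interpolation. The drift does not appear in the energy identity, so Nash's argument \cite{Nash58} gives the $L^1\to L^2$ bound for both semigroups. Duality and interpolation give the other exponents. Finally, $\Res=\int_0^\infty e^{-t}e^{-tL}\,dt$, and $\theta\le3/4$ when $p\ge2$.
\end{proof}

The system \eqref{sys} can be written as
\begin{equation}\label{fixed}
y=\Res(y+w+f),\qquad w=\Res^*(w-y+y_d).
\end{equation}
In particular, $y$ and $w$ belong to $H^1_0(\Omega)\cap L^\infty(\Omega)$. By interior regularity they are continuous in $\Omega$.

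The next lemma says that flows can imitate any additional diffusion. It is a homogenization result of classical type, and we prove it in the appendix.

\begin{lemma}\label{lem:hom}
Let $B\subset\Omega$ be a ball, and let $A\in C_c^\infty(B;\R^{d\times d})$ have positive semidefinite symmetric part. For each $\varepsilon>0$ there are flows $\bb_n\in[C_c^\infty(B)]^d$ such that
\[
(-\varepsilon\Delta+\bb_n\cdot\nabla)^{-1}\longrightarrow\big(-\nabla\cdot(\varepsilon I+A)\nabla\big)^{-1}
\]
in the operator norm of $L^2(\Omega)$.
\end{lemma}

If $f=0$ and $S=L^{-1}$, then $w=(I+S^*S)^{-1}S^*y_d$ and $y=Sw$. So the optimal pairs for $\bb_n$ converge in $L^2(\Omega)$ to the optimal pair for the limit operator.

\subsection{Proof of Main Results}

The proof has six steps. For a function $\Psi(y,w)$ of two real variables, set
\[
\X\Psi=-w\Psi_y-y\Psi_w .
\]
The argument turns on whether a $p$-homogeneous function can satisfy
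\begin{equation}\label{three}
\Psi_{yy}\ge0,\qquad\Psi_{ww}\le0,\qquad\X\Psi\ge0 .
\end{equation}
These inequalities are preserved by the transformation
\[
(\mathcal Q\Psi)(y,w)=-\Psi(w,-y).
\]
Indeed, the values of $(\mathcal Q\Psi)_{yy}$, $(\mathcal Q\Psi)_{ww}$, and $\X\mathcal Q\Psi$ at $(y,w)$ are those of $-\Psi_{ww}$, $-\Psi_{yy}$, and $\X\Psi$ at $(w,-y)$.

\subsubsection{Step 1: A convex-concave function for $p<p_*$.}

\begin{lemma}\label{lem:bellman}
Let $2\le p<p_*$. There is an even function $\Psi\in C^1(\R^2)$, homogeneous of degree $p$, convex in $y$, and concave in $w$, such that
\[
\X\Psi\ge c_p(|y|+|w|)^p,\qquad c_p>0 .
\]
\end{lemma}

\begin{proof}
For $p=2$ take $\Psi=-yw$. Let $p>2$, and let $t_1\in(0,1)$ be a maximizer in the definition of $M_p$. Put
\[
\Psi_1=|y|^{p-2}y\,(M_py-w),\qquad \Psi_2=\mathcal Q\Psi_1=-|w|^{p-2}w\,(M_pw+y).
\]
Define $\Psi=\Psi_1$ on $\Sigma=\{y\ne0,\ -1/t_1\le w/y\le t_1\}$ and $\Psi=\Psi_2$ elsewhere. By the definition of $M_p$,
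\[
\Psi_1-\Psi_2=M_p(|y|^p+|w|^p)-yw\,(|y|^{p-2}-|w|^{p-2})\ge0 .
\]
Equality holds on the lines $w=t_1y$ and $y=-t_1w$, which form $\partial\Sigma$. Hence $\Psi_1$ and $\Psi_2$ have the same values and gradients there, and $\Psi\in C^1(\R^2)$. Equality of the $y$-derivatives at $(1,t_1)$ gives
\[
pM_p=(p-1)t_1-t_1^{p-1}\ge(p-2)t_1 .
\]
In the interior of $\Sigma$ we therefore have
\begin{gather*}
\Psi_{ww}=0,\qquad \Psi_{yy}=(p-1)|y|^{p-2}\big(pM_p-(p-2)w/y\big)\ge0,\\
\X\Psi=|y|^{p-2}\big(y^2-pM_p\,yw+(p-1)w^2\big).
\end{gather*}
The last quadratic form is positive definite because $pM_p<2\sqrt{p-1}$ for $p<p_*$. Also $|w|\le|y|/t_1$ in $\Sigma$, so the lower bound for $\X\Psi$ holds there.

Rotation by $\pi/2$ exchanges the interior and the exterior of $\Sigma$, so the required inequalities hold in the exterior as well. Since $\Psi$ is $C^1$, its piecewise convexity in $y$ and concavity in $w$ are global.
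\end{proof}

\subsubsection{Step 2: The uniform $L^p$ estimates.}

\begin{proof}[Proof of Theorems \ref{thm:range}(a) and \ref{thm:growth}(a)]
By duality we may assume $2\le p<p_*$. Let $\Phi$ be the convolution of $\Psi$ with an even nonnegative mollifier. Then $\Phi$ is smooth, convex in $y$, and concave in $w$, and $\nabla\Phi(0)=0$. So $\Phi_y(y,w)$ and $\Phi_w(y,w)$ belong to $H_0^1(\Omega)$.

Test the two equations in \eqref{sys} with $\Phi_y(y,w)$ and $-\Phi_w(y,w)$, and add. The two terms containing $\Phi_{yw}\nabla y\cdot\nabla w$ cancel, and we obtain
\[
\varepsilon\int_\Omega\big(\Phi_{yy}|\nabla y|^2-\Phi_{ww}|\nabla w|^2\big)+\int_\Omega\bb\cdot\nabla\big[\Phi(y,w)\big]+\int_\Omega\X\Phi=\int_\Omega(f\Phi_y-y_d\Phi_w).
\]
The first integral is nonnegative. The second vanishes because $\nabla\cdot\bb=0$ and $\Phi(y,w)-\Phi(0)\in H^1_0(\Omega)$. Since $y$ and $w$ are bounded, we may remove the mollification. This gives
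\[
c_p\int_\Omega(|y|+|w|)^p\le\int_\Omega(f\Psi_y-y_d\Psi_w)\le C\int_\Omega(|f|+|y_d|)(|y|+|w|)^{p-1},
\]
and H\"older's inequality yields \eqref{stab}. Theorem \ref{thm:growth}(a) now follows from \eqref{fixed} and Lemma \ref{lem:nash}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hdg}(a)]
Again let $2\le p<p_*$. Write $(y_i,w_i)$ for the nodal values of $(y_h,u_h)$. The nodal functions
\[
\varphi_i=\Psi_y(y_i,w_i),\qquad\psi_i=\Psi_w(y_i,w_i),\qquad g_i=\Psi(y_i,w_i)
\]
belong to $X_h$. Convexity in $y$ and concavity in $w$ give
\[
\varphi_i(y_i-y_j)\ge g_i-\Psi(y_j,w_i),\qquad \psi_j(w_i-w_j)\ge\Psi(y_j,w_i)-g_j .
\]
By \eqref{Bh} and \eqref{balance},
\[
\mathcal B_h(y_h,\varphi)-\mathcal B_h(\psi,u_h)=\sum_{i,j}a_{ij}\big[\varphi_i(y_i-y_j)+\psi_j(w_i-w_j)\big]\ge\sum_{i,j}a_{ij}(g_i-g_j)=0 .
\]
Hence \eqref{HDG2} implies $\int_\Omega(\X\Psi)(y_h,u_h)\le(f,\varphi)-(y_d,\psi)$, and we conclude as before.
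\end{proof}

\subsubsection{Step 3: A singular solution for $p>p_*$.}

In the next lemma, $y$ and $w$ are independent variables. Let $\mathcal H_\lambda$ be the space of smooth functions on $\R^2\setminus\{0\}$ that are positively homogeneous of degree $\lambda$. We give it the topology of $C^\infty(S^1)$.

\begin{lemma}\label{lem:dual}
Let $p>p_*$ be a noninteger. There are strictly positive $a,b\in\mathcal H_{-p}$ and $m\in\mathcal H_{-p-2}$ such that
\[
\mathcal D(a,b,m):=a_{yy}-b_{ww}+(wm)_y+(ym)_w=0 .
\]
\end{lemma}

\begin{proof}
We have $\mathcal D(a,-a,0)=\Delta a$. On $S^1$, the map $\Delta:\mathcal H_{-p}\to\mathcal H_{-p-2}$ acts as $\partial_\theta^2+p^2$, so it is an isomorphism. Thus $\mathcal D$ has a continuous right inverse and is an open map. The image of the strictly positive triples is therefore an open convex cone in $\mathcal H_{-p-2}$.

Suppose that this cone does not contain $0$. By the Hahn--Banach theorem, some continuous functional is strictly positive on it. This functional has the form $g\mapsto\int_{S^1}\Psi g$, where $\Psi$ is a $p$-homogeneous distribution on $\R^2\setminus\{0\}$. A first derivative of a distribution homogeneous of degree $-1$ has integral zero over $S^1$, so we may integrate by parts:
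\[
\int_{S^1}\big(a\Psi_{yy}-b\Psi_{ww}+m\,\X\Psi\big)>0\qquad\text{for all positive }a,b,m .
\]
Hence \eqref{three} holds, and the three distributions there do not all vanish. The same is true of $\Psi+\mathcal Q\Psi+\mathcal Q^2\Psi+\mathcal Q^3\Psi$. So we may assume $\mathcal Q\Psi=\Psi$ and $\Psi\ne0$.

For $y>0$ write $\Psi=y^pg(w/y)$. Then $g''\le0$, so $g$ is a concave function on $\R$. The invariance under $\mathcal Q$ shows that $g\not\equiv0$. This invariance and the last inequality in \eqref{three} give
\begin{align}
g(t)&=-t^pg(-1/t)\quad\text{for }t>0,\label{sym}\\
pt\,g(t)+(1-t^2)g'(t)&\le0\quad\text{for a.e. }t.\label{Xg}
\end{align}
By \eqref{sym}, $g$ takes a positive value. Consequently $g$ has no horizontal supporting line at any of its zeros.

Letting $t\to1$ in \eqref{Xg} gives $g(1)\le0$. Since $g$ lies below an affine function, letting $t\to\infty$ in \eqref{sym} gives $g(0)\ge0$. Choose a zero $t_0\in[0,1]$ and a supporting line there, so that $g(t)\le\kappa(t_0-t)$ on $\R$ with $\kappa\ne0$. For $t>0$, \eqref{sym} yields
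\[
\kappa(t_0-t)\ge g(t)\ge-\kappa t^p(t_0+1/t),\qquad\text{that is,}\qquad \kappa\big[t_0(1+t^p)-t+t^{p-1}\big]\ge0 .
\]
The bracket is positive for large $t$. Hence $\kappa>0$, and therefore $t_0\ge M_p>0$.

By concavity $g\ge0$ on $[0,t_0]$. A zero in $(0,t_0)$ would force $g\equiv0$ on that interval and give a horizontal supporting line, so $g>0$ on $(0,t_0)$. Concavity also gives $-g'(t)\le g(t)/(t_0-t)$ for a.e.\ $t\in(0,t_0)$. Inserting this in \eqref{Xg}, we get
\[
1-pt_0t+(p-1)t^2\ge0\qquad\text{for }0<t<t_0 .
\]
The point $t=pt_0/(2p-2)$ lies in this interval, and it gives $t_0\le2\sqrt{p-1}/p$. Thus $M_p\le2\sqrt{p-1}/p$, which contradicts $p>p_*$.
\end{proof}

\begin{lemma}\label{lem:singular}
Let $p>p_*$ be a noninteger. On $\R^d\setminus\{0\}$ there exist a smooth matrix field $A_0$, homogeneous of degree $2$ and with positive semidefinite symmetric part, and nonzero smooth functions $y_0,w_0$, homogeneous of degree $-d/p$, such that
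\[
L_0y_0=w_0,\qquad L_0^*w_0=-y_0 .
\]
Here $L_0=-\nabla\cdot A_0\nabla$ and $L_0^*=-\nabla\cdot A_0^T\nabla$.
\end{lemma}

\begin{proof}
We first work in the plane of the variable $\xi=(y,w)$. Take $a,b,m$ from Lemma \ref{lem:dual}. The field
\[
J=(a_y+wm,\ -b_w+ym)
\]
is divergence free and homogeneous of degree $-p-1$. By Euler's identity, $\psi=(yJ_2-wJ_1)/p\in\mathcal H_{-p}$ satisfies $J=(\psi_w,-\psi_y)$. Set
\[
N=\begin{pmatrix}a&\psi\\-\psi&b\end{pmatrix},\qquad
\mathcal L=-m^{-1}\nabla\cdot N\nabla,\qquad \mathcal L^*=-m^{-1}\nabla\cdot N^T\nabla .
\]
These operators are formally adjoint with respect to $m\,d\xi$. The coordinate functions satisfy
\begin{equation}\label{coord}
\mathcal Ly=m^{-1}(J_1-a_y)=w,\qquad \mathcal L^*w=-m^{-1}(J_2+b_w)=-y .
\end{equation}

Next we change variables. Write $\xi=\rho(\cos\theta,\sin\theta)$ and $m=\rho^{-p-2}m_0(\theta)$. After multiplying $a,b,m$ by a common constant, we may assume that $m_0$ has mean one. Introduce $r>0$ and $\phi\in\R/2\pi\mathbb Z$ by
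\[
\rho=r^{-d/p},\qquad\phi=\int_0^\theta m_0 .
\]
Then $m\,d\xi=(d/p)\,r^{d-1}dr\,d\phi$. With $D_1=r\partial_r$ and $D_2=\partial_\phi$, we have $\rho\partial_\rho=-(p/d)D_1$ and $\partial_\theta=m_0D_2$. Since $N/(\rho^2m)$ is homogeneous of degree zero, every test function $v'$ satisfies
\[
\int(\mathcal Lv)\,v'\,r^{d-1}dr\,d\phi=\int\sum_{i,j=1}^2c_{ij}(\phi)\,D_jv\,D_iv'\;r^{d-1}dr\,d\phi .
\]
The matrix $(c_{ij})$ is smooth and periodic, and its symmetric part is positive definite.

Finally, regard $r$ as $|x|$ and $\phi$ as the angle in the $(x_1,x_2)$-plane. Then $D_i=V_i\cdot\nabla$, where $V_1=x$, and $V_2=(-x_2,x_1)$ or $(-x_2,x_1,0)$. If $d=2$, take
\[
A_0=\sum_{i,j}c_{ij}(\phi)\,V_i\otimes V_j,\qquad (y_0,w_0)=r^{-d/p}\big(\cos\theta(\phi),\sin\theta(\phi)\big).
\]
The claim is then \eqref{coord}.

If $d=3$, let $\vartheta\in(0,\pi)$ be the polar angle, so that $dx=r^2dr\,d\phi\,\sin\vartheta\,d\vartheta$. Choose nonzero, nonnegative $\eta_0,\eta_1\in C_c^\infty(0,\pi)$ with $\eta_1=1$ on the support of $\eta_0$. Multiply the above $A_0$ by $\eta_1(\vartheta)$ and $(y_0,w_0)$ by $\eta_0(\vartheta)$. Since $D_1\vartheta=D_2\vartheta=0$, the operators $L_0$ and $L_0^*$ act as $\eta_1\mathcal L$ and $\eta_1\mathcal L^*$ on each cone $\vartheta=\text{const}$. The claim again follows from \eqref{coord}.
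\end{proof}

\subsubsection{Step 4: The lower bounds.}

\begin{proof}[Proof of Theorem \ref{thm:growth}(b)]
Decreasing $p$ strengthens the assertion, so we may assume that $p$ is not an integer. After a translation and a dilation, which changes $\varepsilon$ by a fixed factor, we have $B_2\subset\Omega$. Put
\[
\ell=\sqrt\varepsilon\le\tfrac14,\qquad \alpha=\tfrac d2-\tfrac dp\in(0,2).
\]
Fix a smooth $\zeta:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. With the notation of Lemma \ref{lem:singular}, define
\[
y_d=(I+L_0^*L_0)\big(\zeta(2r)y_0\big),\qquad v=\zeta(2r)\big(1-\zeta(r/\ell)\big)y_0 .
\]
Since $(I+L_0^*L_0)y_0=0$ away from the origin, $y_d$ is a smooth function supported in $\frac12\le r\le1$. It does not depend on $\varepsilon$.

Let $\chi\in C_c^\infty(B_2\setminus\{0\})$ be nonnegative and equal to $1$ near the support of $v$. Set $\widetilde L=-\nabla\cdot(\varepsilon I+\chi A_0)\nabla$, so that $\widetilde L=L_0-\ell^2\Delta$ near that support. We have $|\nabla^jv|\le C_jr^{-j-d/p}$ and $|\nabla^jA_0|\le C_jr^{2-j}$. The residual
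\[
\rho_\ell=(I+\widetilde L^*\widetilde L)v-y_d
\]
is supported in $\ell\le r\le1$. It is $O(r^{-d/p})$ for $r\le2\ell$, and it equals $-\ell^2(L_0^*\Delta+\Delta L_0)v+\ell^4\Delta^2v$ for $r>2\ell$. Hence $|\rho_\ell|\le C\ell^2r^{-2-d/p}$, and
\[
\|\rho_\ell\|_2^2\le C\ell^4\int_\ell^1r^{2\alpha-5}\,dr\le C\ell^{2\alpha}.
\]
In the same way, $v-y_0$ and $\widetilde Lv-w_0$ are $O(r^{-d/p})$ for $r\le2\ell$ and $O(\ell^2r^{-2-d/p})$ for $2\ell<r<\frac12$. So their norms in $L^2(B_{1/2})$ are at most $C\ell^\alpha$.

The pair $(v,\widetilde Lv)$ solves \eqref{sys} for the operator $\widetilde L$ and the data $(0,y_d+\rho_\ell)$. By \eqref{L2}, it lies within $C\ell^\alpha$ in $L^2(\Omega)$ of the solution for $\widetilde L$ and the data $(0,y_d)$. By Lemma \ref{lem:hom}, there is a flow $\bb\in[C_c^\infty(B_2)]^d$ whose optimal pair $(y,w)$ lies within $\ell^\alpha$ of the latter solution. Thus
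\begin{equation}\label{close}
\|y-y_0\|_{L^2(B_{1/2})}+\|w-w_0\|_{L^2(B_{1/2})}\le C_1\ell^\alpha ,
\end{equation}
where $C_1$ is independent of $\ell$ and of the domain $\Omega\supset B_2$.

By homogeneity, the norms of $y_0$ and $w_0$ in $L^2(B_{\lambda\ell})$ are positive multiples of $(\lambda\ell)^\alpha$. Fix $\lambda$ so that both exceed $(C_1+1)\ell^\alpha$. If $\lambda\ell\le\frac12$, then \eqref{close} shows that $y$ and $w$ have norm at least $\ell^\alpha$ in $L^2(B_{\lambda\ell})$. H\"older's inequality on this ball gives
\[
\min\{\|y\|_q,\|w\|_q\}\ge c\,\ell^{\alpha+\frac dq-\frac d2}=c\,\varepsilon^{-\frac d2(\frac1p-\frac1q)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:range}(b)]
By duality we may assume $p\ge p_*$. The case $p>p_*$ follows from Theorem \ref{thm:growth}(b), applied with an exponent between $p_*$ and $p$.

For $p=p_*$ we use \v Sne\u\i berg's theorem \cite{Sne} in the quantitative form of \cite[Appendix A]{ABES}. It implies the following. Suppose an operator has norm at most $K$ on $L^2$ and on $L^{2p_*}$, and is bounded below by $\kappa>0$ on $L^{p_*}$. Then it is bounded below by $\kappa/5$ on $L^p$ for all $p$ in a neighborhood of $p_*$ that depends only on $K$ and $\kappa$. We apply this to the complexification of
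\[
\mathcal U(y,w)=\big(y-\Res(y+w),\ w-\Res^*(w-y)\big).
\]
By Lemma \ref{lem:nash}, the norm of $\mathcal U$ on every $L^p\times L^p$ is bounded by an absolute constant.

If $\mathcal U(y,w)=(g_1,g_2)$, then $(y-g_1,w-g_2)$ solves \eqref{sys} with data $(g_1+g_2,\ g_2-g_1)$. A uniform estimate \eqref{stab} at $p_*$ would extend by density to all data in $L^{p_*}$, and so it would bound $\mathcal U$ uniformly from below at $p_*$. The same would then hold at some $p>p_*$. By \eqref{fixed}, a solution of \eqref{sys} satisfies $\mathcal U(y,w)=(\Res f,\Res^*y_d)$. We would obtain a uniform estimate \eqref{stab} at this $p$, which we have just excluded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lip}(b)]
We first localize the construction above. Carry it out in the domain $B_{2R}$, where $R=\ell^{-\alpha}$ and $\ell$ is so small that $R\ge2$. Multiply the resulting pair $(y,w)$ by $\zeta(r/R)$.

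Consider any bounded domain containing $B_{2R}$ and any flow on it that agrees with $\bb$ in $B_{2R}$. The truncated pair solves \eqref{sys} there, up to errors in the data. Since $\bb=0$ outside $B_2$, these errors come only from the Laplacian, and by \eqref{L2} their $L^2$ norms are at most $C/R=C\ell^\alpha$. Another application of \eqref{L2} shows that \eqref{close}, with a larger $C_1$, holds for every such domain and flow.

Choose $q_j\downarrow p_*$, and for each $j$ use this construction with $p\in(p_*,q_j)$ and small $\ell$. We obtain $\varepsilon_j\le1$, $R_j$, and a flow $\bb_j\in[C_c^\infty(B_2)]^d$ such that the norm of $y_d\mapsto y$ on $L^{q_j}$ is at least $j$, whatever the domain and the flow are outside $B_{2R_j}$. This norm is unchanged when the domain is mapped by $x\mapsto x_j+\rho_jx$ and
\[
(\bb_j,\ \varepsilon_j,\ \gamma=1)\quad\text{is replaced by}\quad
\Big(\lambda_j\rho_j\,\bb_j\big((x-x_j)/\rho_j\big),\ \lambda_j\rho_j^2\varepsilon_j,\ \gamma=\lambda_j^{-2}\Big).
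\]
Choose $x_j$ and $\rho_j\to0$ so that the images of the balls $B_{2R_j}$ are disjoint and lie in a compact subset of $\Omega$. Let $\bb$ be the sum of the rescaled flows.

For the first assertion, take $\lambda_j$ so small that the $j$th term has $C^j$ norm at most $2^{-j}$. For the second, take $\lambda_j=1$. The $W^{1,j}$ norm of the $j$th term is then $O(\rho_j^{d/j})$, and we decrease $\rho_j$ until it is at most $2^{-j}$.

Finally, let $q>p_*$, so that $q>q_j$ for large $j$. The map $y_d\mapsto y$ is a contraction on $L^2$. By the Riesz--Thorin theorem, its norm on $L^q$ for the $j$th choice of parameters tends to infinity with $j$.
\end{proof}

\subsubsection{Step 5: The maximum norm estimate for Lipschitz flows.}

\begin{proof}[Proof of Theorem \ref{thm:lip}(a)]
By duality and interpolation it suffices to treat $p=\infty$. Let $\|f\|_\infty+\|y_d\|_\infty\le1$. By Kirszbraun's theorem, $\bb$ extends to $\R^d$ with Lipschitz constant $\Lambda\le1/d$. Fix $x_0\in\Omega$, and let $X'=\bb(X)$ with $X(0)=x_0$. We use a weight concentrated along this streamline:
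\[
\omega(x)=\int_\R e^{-|t|/4}\,k\big(x-X(t)\big)\,dt,\qquad
k(\xi)=\ell^{-d}\big(1+|\xi|^2/\ell^2\big)^{-\frac{d+1}2},\qquad \ell=64\sqrt\varepsilon .
\]
We have $\int_{\R^d}\omega\le C$, $|\xi||\nabla k|\le(d+1)k$, and $|\nabla k|\le2k/\ell$. Moreover,
\[
\bb(x)\cdot\nabla k(x-X)=\big(\bb(x)-\bb(X)\big)\cdot\nabla k(x-X)-\frac d{dt}k(x-X).
\]
Integrating by parts in $t$, we find
\[
|\bb\cdot\nabla\omega|\le\big((d+1)\Lambda+\tfrac14\big)\omega\le\tfrac74\omega,\qquad \sqrt\varepsilon\,|\nabla\omega|\le\tfrac1{32}\omega .
\]

Set
\[
U^2=\int_\Omega\omega(y^2+w^2),\qquad D^2=\varepsilon\int_\Omega\omega(|\nabla y|^2+|\nabla w|^2),\qquad F^2=\int_\Omega\omega(f^2+y_d^2).
\]
Testing \eqref{sys} with $(-\omega w,\omega y)$ and with $(\omega y,\omega w)$ gives
\begin{align*}
U^2+\varepsilon\int_\Omega\nabla\omega\cdot(y\nabla w-w\nabla y)+\int_\Omega(\bb\cdot\nabla\omega)\,yw&=\int_\Omega\omega(y_dy-fw),\\
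D^2+\varepsilon\int_\Omega\nabla\omega\cdot(y\nabla y+w\nabla w)-\frac12\int_\Omega(\bb\cdot\nabla\omega)(y^2-w^2)&=\int_\Omega\omega(fy+y_dw).
\end{align*}
The second identity gives $D^2\le\frac1{32}UD+\frac78U^2+FU$, so $D\le2U+F$. The first gives $\frac18U\le\frac1{32}D+F$. Together they yield $U\le17F\le C$.

It remains to pass to a point value. Let $\frac18\le t\le\frac14$. Since $Ly=f+w$,
\begin{equation}\label{duhamel}
|y(x_0)|\le\big(e^{-tL}|y|\big)(x_0)+\tfrac14\big(1+\|w\|_\infty\big).
\end{equation}
The nonnegative function
\[
V(s,x)=e^{2\Lambda s}\big(|x-X(s-t)|^2+2d\varepsilon s\big)
\]
satisfies $(\partial_s-\varepsilon\Delta+\bb\cdot\nabla)V\ge0$. By the comparison principle, $\big(e^{-tL}V(0,\cdot)\big)(x_0)\le V(t,x_0)\le C\varepsilon$.

For $R\geq1$, let $E_t=\{x\in\Omega:|x-X(-t)|\le R\sqrt\varepsilon\}$. Outside $E_t$ we have $|y|\le\|y\|_\infty V(0,\cdot)/(R^2\varepsilon)$. So Lemma \ref{lem:nash} gives
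\[
\big(e^{-tL}|y|\big)(x_0)\le C\varepsilon^{-d/2}\int_{E_t}|y|+CR^{-2}\|y\|_\infty .
\]
Fix $R$ so that $CR^{-2}\le\frac14$. On $E_t$ we have $k(x-X(-t))\ge c\,\varepsilon^{-d/2}$. Therefore the average of the first term over $t\in[\frac18,\frac14]$ is at most $C\int_\Omega\omega|y|\le CU\le C$. As $x_0$ was arbitrary, \eqref{duhamel} gives
\[
\|y\|_\infty\le C+\tfrac14\big(\|y\|_\infty+\|w\|_\infty\big).
\]
The same argument, with $L^*$ and the streamline traversed in the opposite direction, gives this bound for $\|w\|_\infty$. Both norms are finite, so adding the two bounds finishes the proof.
\end{proof}

\subsubsection{Step 6: Estimates for $\|y-y_h\|_p$ and $\|u-u_h\|_p$.}

\begin{proof}[Proof of Theorem \ref{thm:hdg}(b)]
We return to general $\gamma$ and put $\sigma=\gamma^{-1/2}$, $w=\sqrt\gamma\,u$, and $w_h=\sqrt\gamma\,u_h$. Define $\tilde y_h,\tilde w_h\in X_h$ by the uncoupled auxiliary problems
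\[
\mathcal B_h(\tilde y_h,\varphi)+\sigma(\tilde y_h,\varphi)=(Ly+\sigma y,\varphi),\qquad
\mathcal B_h(\varphi,\tilde w_h)+\sigma(\tilde w_h,\varphi)=(L^*w+\sigma w,\varphi).
\]
Let $\eta_y=y-\tilde y_h$ and $\eta_w=w-\tilde w_h$. Subtracting from \eqref{HDG2} gives
\begin{align*}
\mathcal B_h(y_h-\tilde y_h,\varphi)-\sigma(w_h-\tilde w_h,\varphi)&=-\sigma(\eta_y+\eta_w,\varphi),\\
\mathcal B_h(\varphi,w_h-\tilde w_h)+\sigma(y_h-\tilde y_h,\varphi)&=\sigma(\eta_y-\eta_w,\varphi).
\end{align*}
This is the HDG system with source $-\sigma(\eta_y+\eta_w)$ and target $\eta_y-\eta_w$. By part (a),
\begin{equation}\label{reduce}
\|y-y_h\|_p+\|w-w_h\|_p\le C\big(\|\eta_y\|_p+\|\eta_w\|_p\big).
\end{equation}

We estimate $\eta_y$. Let $\bar y\in X_h$ consist of the means of $y$ over elements and faces, and put $\xi=\bar y-\tilde y_h$. The exact flux is single valued, so
\[
(Ly,\varphi)=\sum_{K,e}(\varphi_K-\varphi_e)\int_e(\bb y-\varepsilon\nabla y)\cdot\bm n_e .
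\]
Hence
\begin{equation}\label{erreq}
\mathcal B_h(\xi,\varphi)+\sigma(\xi,\varphi)=\sum_{K,e}|e|\,\rho_{K,e}\,(\varphi_K-\varphi_e),
\end{equation}
where
\[
\rho_{K,e}=\frac1{|e|}\int_e\Big(\tau_1(\bar y_K-\bar y_e)+\bb\cdot\bm n_e(\bar y_e-y)+\varepsilon(\nabla y-G_K\bar y)\cdot\bm n_e\Big).
\]
Here $G_K\bar y$ is the mean of $\nabla y$ over $K$, and $|\bb\cdot\bm n|\le\tau_1+\tau_2\le\tau_0^{-1}$. The trace and Poincar\'e inequalities give $|\rho_{K,e}|\le Ch_Kg_K$, where $g_K$ is the mean of $|\nabla y|+\varepsilon|\nabla^2y|$ over $K$.

Take $\varphi_i=|\xi_i|^{p-2}\xi_i$. For each pair $(K,e)$ write $Z=|\xi_K-\xi_e|$ and $W=|\xi_K|+|\xi_e|$. By \eqref{balance} and the standard convexity inequality for $|\cdot|^p$,
\[
\mathcal B_h(\xi,\varphi)=\sum_{i,j}a_{ij}\Big(\frac{|\xi_j|^p-|\xi_i|^p}p-\varphi_i(\xi_j-\xi_i)\Big)\ge c\,\tau_0\sum_{K,e}|e|\,Z^2W^{p-2}.
\]
Also $|\varphi_K-\varphi_e|\le CZW^{p-2}$. For every $\kappa>0$ and $\rho\in\R$,
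\[
|\rho|\,ZW^{p-2}\le\kappa Z^2W^{p-2}+C_\kappa\big(\rho^2|\xi_K|^{p-2}+|\rho|^p\big).
\]
Indeed, either $|\rho|\le\kappa Z$, or else $Z<|\rho|/\kappa$ and $W\le2|\xi_K|+|\rho|/\kappa$. Choose $\kappa$ small, and use $|e|\le C|K|/h_K$ and H\"older's inequality in \eqref{erreq}. This gives
\[
\sigma\|\xi\|_p^p\le Ch\,\mathcal N(y)^2\|\xi\|_p^{p-2}+Ch^{p-1}\mathcal N(y)^p .
\]
The number $(h^{p-1}/\sigma)^{1/p}$ is a weighted geometric mean of $h$ and $(h/\sigma)^{1/2}$, and $\|y-\bar y\|_p\le Ch|y|_{1,p}$. Therefore
\[
\|\eta_y\|_p\le C\big(h+\gamma^{1/4}h^{1/2}\big)\mathcal N(y).
\]
The same proof applies to $\eta_w$ after replacing $\bb$ by $-\bb$ and exchanging $\tau_1$ and $\tau_2$. Now \eqref{reduce} gives the result.
\end{proof}

\section{Conclusions}

For incompressible flows in 2D and 3D, the exponent $p_*$ defined by \eqref{pstar} determines both the range of uniform $L^p$ stability of the optimality system and the worst growth of the optimal state beyond that range. Under \textbf{(A1)}--\textbf{(A4)}, the lowest order HDG method attains the whole range. The commutativity condition \textbf{(A2)} of \cite{HSSZZ} is what allows the nonlinear test functions to be used at the discrete level.

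Two questions remain open. We do not know whether maximum norm stability can fail as $\varepsilon\to0$ for a fixed Lipschitz flow and a fixed $\gamma$, and we do not claim that the threshold $1/d$ in Theorem \ref{thm:lip} is optimal. We also have no uniform $L^p$ stability result with $p\ne2$ for HDG methods of degree $k\ge1$. For these methods we have only shown that the range cannot exceed $(p_*',p_*)$.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:hom}]
Write $S(A)=(-\nabla\cdot(\varepsilon I+A)\nabla)^{-1}$, and let $\mathcal S$ be the norm closure of the operators $(-\varepsilon\Delta+\bb\cdot\nabla)^{-1}$ with $\bb$ a flow in $[C_c^\infty(B)]^d$. Call a positive semidefinite symmetric field $E\in C_c^\infty(B;\R^{d\times d})$ \emph{attainable} if $S(E+H)\in\mathcal S$ for every skew symmetric $H\in C_c^\infty(B;\R^{d\times d})$. We must show that every such $E$ is attainable.

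For skew symmetric $H$ we have $-\nabla\cdot(H\nabla v)=\bb\cdot\nabla v$, where $\beta_j=-\sum_i\partial_iH_{ij}$ is divergence free. So $E=0$ is attainable.

Suppose that $E$ is attainable. We claim that $E+s^2\bm e\otimes\bm e$ is attainable for every $s\in C_c^\infty(B)$ and every constant unit vector $\bm e$. Fix $H$ and a unit vector $\bm k\perp\bm e$. Put $P=\varepsilon I+E+H$ and $\kappa=\bm k\cdot P\bm k\ge\varepsilon$, and define
\[
h_n=s\sqrt{2\kappa}\,\cos(n\bm k\cdot x),\qquad
P_n=P+h_n(\bm e\otimes\bm k-\bm k\otimes\bm e),\qquad P_\infty=P+s^2\bm e\otimes\bm e .
\]
Let $S_n$ and $S_\infty$ be the Dirichlet solution operators for the coefficients $P_n$ and $P_\infty$. Then $S_n\in\mathcal S$, and the $S_n$ are uniformly bounded from $H^{-1}(\Omega)$ to $H^1_0(\Omega)$.

For $v\in C_c^\infty(\Omega)$ set
\[
v_n=v+n^{-1}s\sqrt{2/\kappa}\,(\bm e\cdot\nabla v)\sin(n\bm k\cdot x).
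\]
Then $\nabla v_n=\nabla v+\theta_n\bm k+O(1/n)$ with $\theta_n=h_n(\bm e\cdot\nabla v)/\kappa$. Consequently
\begin{align*}
P_n\nabla v_n&=P\nabla v+\Big[\theta_nP\bm k+h_n\big((\bm k\cdot\nabla v)\bm e-(\bm e\cdot\nabla v)\bm k\big)\Big]+h_n\theta_n\bm e+O(1/n)\\
&=P_\infty\nabla v+\bm b_1\cos(n\bm k\cdot x)+\bm b_2\cos(2n\bm k\cdot x)+O(1/n),
\end{align*}
uniformly in $x$. Here $\bm b_1\cos(n\bm k\cdot x)$ is the term in brackets, and $\bm b_2=s^2(\bm e\cdot\nabla v)\bm e$. Both fields are smooth, independent of $n$, and orthogonal to $\bm k$. So the divergence of the oscillating terms is $\sum_{j=1}^2(\nabla\cdot\bm b_j)\cos(jn\bm k\cdot x)$, which tends to zero in $H^{-1}(\Omega)$.

With $g=-\nabla\cdot P_\infty\nabla v$, it follows that $S_ng-v_n\to0$ in $H_0^1(\Omega)$, and so $S_ng\to S_\infty g$ in $L^2(\Omega)$. Such $g$ are dense in $H^{-1}(\Omega)$, so this convergence holds for all $g\in H^{-1}(\Omega)$. Since $L^2(\Omega)$ embeds compactly in $H^{-1}(\Omega)$, we get $S_n\to S_\infty$ in the operator norm of $L^2(\Omega)$. This proves the claim.

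For a general $E$ we use Nash's decomposition \cite{Nash54}: a smooth positive definite matrix field on a compact set is a finite sum $\sum_js_j^2\,\bm e_j\otimes\bm e_j$, with smooth $s_j$ and constant unit vectors $\bm e_j$. Let $\chi\in C_c^\infty(B)$ equal $1$ on the support of $E$, and let $\eta>0$. Decomposing $E+\eta I$ on $\overline B$, we obtain
\[
E+\eta\chi^2I=\chi^2(E+\eta I)=\sum_j(\chi s_j)^2\,\bm e_j\otimes\bm e_j .
\]
By the claim, this field is attainable. As $\eta\to0$, $S(E+\eta\chi^2I+H)\to S(E+H)$ in norm. Hence $E$ is attainable.
\end{proof}

\end{document}
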